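# Relocating defensive resources in a multistage zero-sum game: one resource versus several

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender repeatedly allocates $m$ divisible resources to $n\ge2$ sites in a zero-sum game against an attacker. The data of the game change from stage to stage and are not known in advance, and the cost of moving each resource is given by a metric. The defender's cost, which consists of relocation and of damage in excess of the stage values, is compared with that of a defender who knows the future. With one resource, a ratio of $O(\log^2 n)$ can be guaranteed for every metric, and for some metrics this order is optimal. The proof converts a monotonicity property of optimal allocations into a policy. It also answers a question of Bansal and Coester on online allocation in general metric spaces. With $m\ge2$ resources, when all the data may change, the best ratio is $\Theta(mn)$ for every choice of metrics. Under uniform moving costs, the worst-case ratio remains linear in $n$ with two resources when only the potential damages change, and with five resources when the only change is that budgets grow.

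**Keywords** Multiple resource allocation · Multistage games · Allocation monotonicity · Relocation costs · Competitive analysis

## 1 Introduction

The division of a limited defense budget among sites threatened by a strategic attacker is well understood as a one-time decision; see for example Powell (2007) and Golany et al. (2009). Golany, Goldberg and Rothblum (2012) extended the analysis to several substitutable resources and asked what happens when budgets grow. With one resource, equilibrium allocations can be chosen to grow with the budget, so nothing has to be moved. With two resources this fails, and only a weak form of monotonicity survives. They proposed studying the consequences in a multistage game in which resources are costly to move.

This paper takes up that problem. A failure of monotonicity shows that some relocation is needed, but it does not say whether the relocation can be planned well without knowledge of the future. We therefore study the *competitive ratio*, the worst-case ratio between the cost of a defender who learns the data stage by stage and the cost of one who knows them in advance. The ratio is polylogarithmic in the number $n$ of sites for one resource, and linear in $n$ as soon as there are two. A linear ratio occurs even in the setting that Golany et al. (2012) had in mind, a fixed game with growing budgets, once there are five resources.

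For one resource, the closest earlier work is that of Bansal and Coester (2021) on online metric allocation, where each stage has a separable convex cost. They obtained a ratio of $O(\log n)$ for weighted stars and left general metrics open. The polylogarithmic bounds of Bansal et al. (2015) and Bubeck et al. (2018) for the $k$-server problem grow with $k$, and so do not cover a divisible resource. We prove a ratio of $O(\log^2n)$ for every metric, both for separable costs and against a strategic attacker. This matches a lower bound of Bubeck, Coester and Rabani (2023). The policy averages randomly perturbed optimal plans, in the manner of Kalai and Vempala (2005) and of the functional Steiner point of Sellke (2020). The new step is to use monotonicity of these plans to remove the factor of the dimension from the analysis.

For several resources, the game is a special case of chasing convex functions, a problem that originates with Friedman and Linial (1993). In dimension $d$, a ratio of order $d$ is attainable (Argue et al. 2021; Sellke 2020), and Christianson (2026) recently proved a matching lower bound in every norm. That bound allows arbitrary convex requests. In the defense game the sites interact only through $m$ budget constraints and the attacker's choice of target, and in the fixed game a stage is described by $m$ nondecreasing numbers. Moreover, under uniform moving costs, Bhattacharya et al. (2023) show that a defender who may exceed its budgets by a constant factor can match the equilibrium damage with a relocation ratio independent of $n$. We show that with hard budgets none of this structure improves the order of the general bound.

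The next section presents the model. We then treat one resource, first against a probabilistic threat and then against a strategic attacker, and continue with the lower bounds for several resources. Auxiliary proofs are collected in the appendices.

## 2 The model

Let $z_+\equiv\max\{z,0\}$. Sites are indexed by $N=\{1,\dots,n\}$, with $n\ge2$, and resources by $M=\{1,\dots,m\}$. The *data* of stage $t=1,\dots,T$ are nonnegative numbers: potential damages $b^t_i$, effectiveness rates $a^t_{ij}$ and budgets $C^t_j$. The stage game is that of Golany et al. (2012). The defender and the attacker choose, respectively, from

$$\mathcal X(C^t)\equiv\Big\{x\in\mathbb R^{n\times m}: x\ge0,\ \sum_{i\in N}x_{ij}\le C^t_j\ \text{ for } j\in M\Big\},\qquad \mathcal W\equiv\Big\{w\in\mathbb R^n: w\ge0,\ \sum_{i\in N}w_i\le1\Big\},$$

and the defender loses $u^t(x,w)=\sum_i w_i(b^t_i-\sum_ja^t_{ij}x_{ij})_+$. Let $V^t$ be the value of this game. A loss of $V^t$ cannot be avoided, so the defender is charged the *excess damage*

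$$e^t(x)\equiv\max_{w\in\mathcal W}u^t(x,w)-V^t=\max_{i\in N}\Big(b^t_i-V^t-\sum_{j\in M}a^t_{ij}x_{ij}\Big)_+,\qquad x\in\mathcal X(C^t).\tag{1}$$

It vanishes exactly at the equilibrium allocations.

Resources that are not deployed are kept at a depot, denoted $0$. Let $N_0\equiv N\cup\{0\}$. Moving a unit of resource $j$ from $i$ to $i'$ costs $d_j(i,i')$, where $d_j$ is a metric on $N_0$. Given $y\in\mathbb R^n$, put $y_0=-\sum_{i\in N}y_i$ and let $\|y\|_{d_j}$ be the optimal value of the transportation problem with supplies $(-y_i)_+$, demands $(y_i)_+$ and costs $d_j$. This is a norm, and so is $\|x\|\equiv\sum_j\|x_{\cdot j}\|_{d_j}$. Moving costs are *uniform* if $d_j(0,i)=1$ and $d_j(i,i')=2$ for all $j$ and all distinct sites $i,i'$. In that case $\|x\|=\sum_{i,j}|x_{ij}|$.

A *plan* is a sequence $x^t\in\mathcal X(C^t)$. With $x^0=0$, its cost is

$$\sum_{t=1}^Te^t(x^t)+\sum_{t=1}^T\|x^t-x^{t-1}\|.\tag{2}$$

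The least cost of a plan is denoted $\mathrm{OPT}$. A *policy* chooses $x^t$ from the data of stages $1,\dots,t$. It is *$\rho$-competitive* if its cost is at most $\rho\,\mathrm{OPT}$ on every finite data sequence, and $\rho^*$ is the infimum of the attainable $\rho$. Randomization does not help, because (2) is convex and a randomized policy can be replaced by its mean.

Table 1 summarizes the results. All constants hidden in asymptotic notation are absolute.

**Table 1** The best competitive ratio

| Resources | Metrics | Data that change | Ratio | Reference |
|---|---|---|---|---|
| $m=1$ | worst case | all | $\Theta(\log^2n)$ | Theorem 1 |
| $m=1$ | uniform | all | $\Theta(\log n)$ | Theorem 1 |
| $m\ge2$ | every choice | all | $\Theta(mn)$ | Theorem 2(a) |
| $m=2$ | uniform | $b$ only (worst fixed $a,C$) | $\Theta(n)$ | Theorem 2(b) |
| $m=5$ | uniform | $C$ only, nondecreasing (worst fixed $a,b$) | $\Theta(n)$ | Theorem 3 |

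The upper bounds remain true if the full damage is charged, since this adds $\sum_tV^t$ to the cost of every plan. So do the lower bounds of Theorems 1 and 2, whose instances have $V^t=0$. The proof of Theorem 3 does rely on the subtraction of $V^t$.

The next proposition follows from Sellke (2020). The details are in Appendix A.

**Proposition 1** *For all $m$, $n$ and all metrics, $\rho^*\le mn+1$.*

## 3 A single resource in non-competitive settings

In this section and the next, $m=1$. By appending the coordinate $x_0$, we identify an allocation with a point of $Z\equiv\{x\in\mathbb R^{N_0}:\sum_{i\in N_0}x_i=0\}$. When attack probabilities are given, the cost of a stage is separable. We allow any stage costs

$$F^t(x)=\sum_{i\in N_0}f^t_i(x_i),\tag{3}$$

where each $f^t_i:\mathbb R\to[0,\infty]$ is convex, nonincreasing and lower semicontinuous, and $F^t$ is finite somewhere on $Z$. The constraints $x_i\ge0$ for $i\in N$ and $x_0\ge-C^t$ are expressed by infinite values.

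We first replace the metric by a tree. Call a rooted tree with leaf set $N_0$ and positive edge lengths *admissible* if each edge is at most half as long as the edge directly above it. The next lemma combines, after rescaling, the embedding of Fakcharoenphol et al. (2004) with the depth reduction of Bansal et al. (2015).

**Lemma 1** *For every metric $d$ on $N_0$ there is a finitely supported random admissible tree $\mathcal T$ of depth $O(\log n)$ whose path metric satisfies $\mathbb E\,d_{\mathcal T}\le d$ and, always, $d\le\beta\,d_{\mathcal T}$, where $\beta=O(\log n)$.*

The same two inequalities then hold for the corresponding transportation norms.

Fix an admissible tree of depth $H$. Below, $v$ ranges over its nodes other than the root. Let $\hat v$ be the parent of $v$, let $\ell_v$ be the length of the edge joining them, and let $n_v$ be the number of leaves in the subtree of $v$. With $x(v)$ denoting the sum of $x_i$ over these leaves, the transportation norm is

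$$\|x\|_{\mathcal T}=\sum_v\ell_v|x(v)|.$$

Let $U_t(x)$ be the least cost of serving stages $1,\dots,t$ and then moving to $x$. That is,

$$U_0(x)=\|x\|_{\mathcal T},\qquad U_t(x)=\min_{y\in Z}\{U_{t-1}(y)+F^t(y)+\|x-y\|_{\mathcal T}\}.\tag{4}$$

The optimal cost in hindsight is $\mathrm{OPT}_{\mathcal T}(F)\equiv\min_xU_T(x)$.

Let $\xi_v\in[0,1]$ be independent random variables with densities

$$\mu_v(s)=\frac{\lambda_ve^{-\lambda_vs}}{1-e^{-\lambda_v}},\qquad\lambda_v\equiv1+2\ln\frac{n_{\hat v}}{n_v}.$$

Rates of this form were used by Coester and Lee (2019) in a regularizer for metrical task systems. Define the random linear function

$$h_\xi(x)\equiv\tfrac12\sum_v(\xi_v-\mathbb E\xi_v)\,\ell_v\,x(v).$$

It satisfies $\mathbb E\,h_\xi(x)=0$ and $|h_\xi(x)|\le\frac12\|x\|_{\mathcal T}$. The *perturbed allocations* are $y^0=0$ and

$$y^t(\xi)\in\operatorname*{argmin}_{x\in Z}\{U_{t-1}(x)+F^t(x)+h_\xi(x)\}.\tag{5}$$

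They depend only on $\xi$ and on the first $t$ stages.

We record some facts about such minimization problems. Let $G$ be the sum of $U_{t-1}$ and some of the terms of $F^t$, and let $\Psi(\xi)=\min_x\{G(x)+h_\xi(x)\}$. As $G(x)\ge\|x\|_{\mathcal T}$, the minimum is attained, and every minimizer $y$ satisfies

$$\|y\|_{\mathcal T}\le2\Psi(\xi).\tag{6}$$

The function $\Psi$ is concave and Lipschitz on the unit cube, and each minimizer supplies a supergradient. Hence for almost every $\xi$ the minimizer $y$ is unique and

$$\partial\Psi/\partial\xi_v=\tfrac12\ell_v\,y(v).\tag{7}$$

The next lemma is a multistage form of allocation monotonicity: a new threat at one point never increases the allocation at another. The proof is a cycle argument of the type used by Gale and Politof (1981), Granot and Veinott (1985) and, for the static game, Golany et al. (2012).

**Lemma 2** *Let $r\in N_0$, $G(x)=U_{t-1}(x)+\sum_{i<r}f^t_i(x_i)$ and $G'(x)=G(x)+f^t_r(x_r)$. If $G+h_\xi$ and $G'+h_\xi$ have unique minimizers $y$ and $y'$ on $Z$, then $y'_i\le y_i$ for all $i\ne r$.*

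*Proof* Form a network from $t$ copies of the tree and a sink. Flows may have either sign. A tree edge costs its length times the absolute value of its flow. For $\tau<t$, an arc with cost function $f^\tau_i$ leads from leaf $i$ of copy $\tau$ to leaf $i$ of copy $\tau+1$. A *terminal arc* leads from leaf $i$ of copy $t$ to the sink. Its flow is $x_i$, and its cost is the term of $h_\xi$ that involves $x_i$, plus $f^t_i(x_i)$ if $i<r$.

Let $c$ denote the total cost, which is separable and convex. By (4), minimizing $G+h_\xi$ amounts to minimizing $c$ over circulations. Minimizing $G'+h_\xi$ is the same problem with $f^t_r$ added on the terminal arc of $r$. Let $\psi$ and $\psi'$ be optimal circulations for the two problems.

Decompose $\psi'-\psi$ into flows on simple cycles, each agreeing in sign with $\psi'-\psi$ on every arc that it uses. Let $\chi$ be the sum of those that increase the flow on the terminal arc of $r$, and let $\chi'$ be the sum of the rest. Convexity, applied arc by arc, gives

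$$c(\psi+\chi)+c(\psi+\chi')\le c(\psi)+c(\psi').$$

Since $\psi$ minimizes $c$, it follows that $c(\psi+\chi)\le c(\psi')$. On the terminal arc of $r$ we have $\psi+\chi\ge\psi'$, and $f^t_r$ is nonincreasing. So $\psi+\chi$ is optimal for the second problem, and its terminal flows are $y'$. Each cycle in $\chi$ enters the sink along the terminal arc of $r$ and leaves it backwards along one other terminal arc. Thus $\chi\le0$ on all other terminal arcs. □

**Proposition 2** *Let $\kappa\equiv2\ln(n+1)+2H$. For stage costs of the form (3), chosen independently of $\xi$,*

$$\sum_t\mathbb E\,F^t(y^t)\le\mathrm{OPT}_{\mathcal T}(F),\qquad\sum_t\mathbb E\|y^t-y^{t-1}\|_{\mathcal T}\le(8\kappa+6)\,\mathrm{OPT}_{\mathcal T}(F).$$

*Proof* Insert the $S=T(n+1)$ functions $f^t_i$ one at a time, in order of $t$ and then of $i$. Let $\Psi_s(\xi)$ and $\hat y^s(\xi)$ be the perturbed minimum and minimizer after $s$ insertions. By (4) and the bound on $|h_\xi|$, replacing $U_{t-1}+F^t$ by $U_t$ at the end of a stage changes neither. Thus $0=\Psi_0\le\dots\le\Psi_S$ and, almost surely, $y^t=\hat y^{t(n+1)}$. Evaluating the last problem at the endpoint of an optimal plan, and using $\mathbb E\,h_\xi=0$, gives

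$$\mathbb E\,\Psi_S\le\mathrm{OPT}_{\mathcal T}(F).\tag{8}$$

By (5), $\Psi_{t(n+1)}\ge\Psi_{(t-1)(n+1)}+F^t(y^t)$. Summing over $t$ and applying (8) proves the first claim.

For the second claim, put

$$\phi_v(s)\equiv\frac{e^{\lambda_vs}-1}{e^{\lambda_v}-1}\in[0,1],\qquad\epsilon_v\equiv\frac{\lambda_v}{e^{\lambda_v}-1}\le e^{-\lambda_v/2}\le\frac{n_v}{n_{\hat v}}.$$

Then $\phi_v(0)=0$, $\phi_v(1)=1$, $(\mu_v\phi_v)'=\epsilon_v\mu_v$ and $(\mu_v(1-\phi_v))'=-(\lambda_v+\epsilon_v)\mu_v$. Write $\phi_v$ for $\phi_v(\xi_v)$. For every Lipschitz function $g\ge0$ on the cube, integration by parts yields

$$\mathbb E\Big[(1-\phi_v)\frac{\partial g}{\partial\xi_v}\Big]\le(\lambda_v+\epsilon_v)\,\mathbb E\,g,\qquad-\mathbb E\Big[\phi_v\frac{\partial g}{\partial\xi_v}\Big]\le\epsilon_v\,\mathbb E\,g,\tag{9}$$

because in both cases the boundary term is nonpositive.

Consider insertion $s$, made at the point $r$. Let $g=\Psi_s-\Psi_{s-1}\ge0$ and $z=\hat y^s-\hat y^{s-1}$. By (7), $\ell_vz(v)=2\,\partial g/\partial\xi_v$ almost everywhere. Partition the nonroot nodes into three sets:

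- $P$, the nodes on the path from $r$ to the root, including $r$;
- $Q$, the siblings of nodes of $P$;
- $R$, the remaining nodes.

By Lemma 2, $z(v)\ge0$ on $P$ and $z(v)\le0$ elsewhere. So $\|z\|_{\mathcal T}=I+O$, where

$$I=\sum_{v\in P}\ell_vz(v),\qquad O=\sum_{v\notin P}\ell_v|z(v)|.$$

The parent of a node of $R$ lies in $Q\cup R$. For such a parent, the numbers $|z(v)|$ of its children add up to its own. Admissibility therefore gives $\sum_{v\in R}\ell_v|z(v)|\le O/2$. Define

$$D\equiv\sum_{v\in P}(1-\phi_v)\ell_vz(v)-\sum_{v\in Q}\phi_v\ell_vz(v).$$

Then

$$D+\sum_v\phi_v\ell_vz(v)=I+\sum_{v\in R}\phi_v\ell_vz(v)\ge I-\tfrac12O.$$

Since $4(I-\frac12O)=\|z\|_{\mathcal T}+3\sum_v\ell_vz(v)$, we obtain

$$\|z\|_{\mathcal T}\le4D+\Lambda_\xi(z),\qquad\text{where }\ \Lambda_\xi(z)\equiv\sum_v(4\phi_v-3)\ell_vz(v).\tag{10}$$

Now $\sum_{v\in P}\lambda_v\le H+2\ln(n+1)$. The set $P\cup Q$ consists of the children of at most $H$ nodes, so $\sum_{v\in P\cup Q}\epsilon_v\le H$. Hence (9) gives $\mathbb E\,D\le2\kappa\,\mathbb E\,g$.

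The linear function $\Lambda_\xi$ does not depend on $r$ or on $s$. Both terms on the right of (10) therefore lead to telescoping sums, and

$$\sum_s\mathbb E\|\hat y^s-\hat y^{s-1}\|_{\mathcal T}\le8\kappa\,\mathbb E\,\Psi_S+\mathbb E\,\Lambda_\xi(\hat y^S).$$

By (6), $\Lambda_\xi(\hat y^S)\le3\|\hat y^S\|_{\mathcal T}\le6\Psi_S$. The claim follows from (8) and the triangle inequality. □

Averaging $y^t$ over $\xi$ and over the tree of Lemma 1, and using convexity, gives the following result. Any initial allocation can be translated to $0$, so it covers the problem of Bansal and Coester (2021).

**Corollary 1** *For stage costs of the form (3) on an arbitrary metric, there is a policy whose total stage cost is at most the optimal cost in hindsight, and whose moving cost is at most $O(\log^2n)$ times that optimum.*

## 4 A single resource against a strategic attacker

The excess damage (1) is not separable. We replace it by the damage from one mixed attack, chosen to be an equilibrium attack against the perturbed defender.

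**Theorem 1** *Let $m=1$.*

(a) *For every metric there is a policy whose total excess damage is at most $\mathrm{OPT}$ and whose moving cost is at most $O(\log^2n)\,\mathrm{OPT}$. Under uniform costs, $O(\log^2n)$ can be replaced by $O(\log n)$.*

(b) *For every metric $\rho^*=\Omega(\log n)$, and there are metrics with $\rho^*=\Omega(\log^2n)$.*

*Proof* Part (b) follows from Bubeck et al. (2023), as shown in Appendix B.

For (a), fix an admissible tree and suppose that $F^1,\dots,F^{t-1}$ have been defined. Put $g_i(s)=(b^t_i-V^t-a^t_is)_+$, and let $w^t$ maximize over $\mathcal W$ the continuous concave function

$$\Phi(w)\equiv\mathbb E\min_{x\in\mathcal X(C^t)}\Big\{U_{t-1}(x)+\sum_{i\in N}w_ig_i(x_i)+h_\xi(x)\Big\}.$$

Let $F^t(x)=\sum_iw^t_ig_i(x_i)$ on $\mathcal X(C^t)$ and $F^t=\infty$ elsewhere. This function has the form (3) and does not depend on $\xi$. By (1), $F^t\le e^t$ on $\mathcal X(C^t)$.

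At $w=w^t$, the inner minimum is attained only at $y^t(\xi)$ for almost every $\xi$. By Danskin's theorem and bounded convergence, the derivative of $\Phi$ at $w^t$ in the direction $w-w^t$ is $\sum_i(w_i-w^t_i)\,\mathbb E\,g_i(y^t_i)$. It is nonpositive for all $w\in\mathcal W$. Together with Jensen's inequality, this gives

$$e^t(\mathbb E\,y^t)\le\max_{w\in\mathcal W}\sum_iw_i\,\mathbb E\,g_i(y^t_i)=\mathbb E\,F^t(y^t).\tag{11}$$

Carry out this construction for every tree in the support of the distribution of Lemma 1, and let $x^t$ be the mean of $y^t$ over $\xi$ and $\mathcal T$. This defines a policy. As $F^t\le e^t$ on $\mathcal X(C^t)$ and $\mathbb E\,d_{\mathcal T}\le d$, evaluating an optimal plan of the game on each tree shows that the mean of $\mathrm{OPT}_{\mathcal T}(F)$ is at most $\mathrm{OPT}$.

By (11), Proposition 2 and convexity, the excess damage of the policy is at most $\mathrm{OPT}$. Its moving cost is at most $\beta(8\kappa+6)\,\mathrm{OPT}$, where $\beta$ and $\kappa$ are $O(\log n)$. Under uniform costs, a single tree of depth one serves, with $\beta=2$. □

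## 5 Multiple resources

With two resources, the one that is cheap to move can be used to impose joint constraints on the allocations of the other at different sites. We first describe a small family of constraints that is hard to follow without foresight. We then show how the game imposes them.

For $k\ge1$, partition the set $J=\{p_l,q_l,s_l:l=1,\dots,k\}$ of $3k$ indices into the *blocks*

$$B_1=\{p_1,q_1\},\qquad B_l=\{s_{l-1},p_l,q_l\}\quad(2\le l\le k),\qquad B_{k+1}=\{s_k\}.$$

A *request* $\sigma$ selects $\sigma_l\in\{p_l,q_l\}$ for each $l\le k$. It defines the nonempty polytope

$$K_\sigma\equiv\Big\{z\in\mathbb R^J: z\ge0,\ \sum_{i\in B_l}z_i=1\ \ (l\le k+1),\ \ z_{\sigma_l}+z_{s_l}\le1\ \ (l\le k)\Big\}.$$

For positive weights $\omega$, let $|z|_\omega\equiv\sum_i\omega_i|z_i|$. The *movement* of a sequence $z^t\in K_{\sigma^t}$ is $\sum_{t\ge2}|z^t-z^{t-1}|_\omega$. An *online rule* chooses $z^t$ from $\sigma^1,\dots,\sigma^t$.

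**Lemma 3** *For each $k$ there are positive weights $\omega$, constant on each block, with the following property. For arbitrarily large $A$, there is a random request sequence of fixed length on which every online rule has expected movement at least $A$, while the least movement in hindsight has expectation at most $544A/k$.*

The proof, in Appendix C, is a recursion in the style of Bubeck et al. (2023), on which Christianson (2026) also builds. The linear bound for general convex requests is Christianson's. What we need in addition is that the constraints are few, have 0–1 coefficients and are arranged along a chain.

In each construction below, some resources are called *heavy* and the others *light*. The heavy budgets are constant over time. Write $\bar x$ for the heavy part of an allocation $x$, and $Y$ for the polytope of heavy parts that respect these budgets. An *encoding* consists of an affine isometric embedding $\iota$ of $(\mathbb R^J,|\cdot|_\omega)$ into the space of heavy parts and, for each $\sigma$, a finite set $\Gamma_\sigma$ of convex piecewise linear functions, called *tests*, such that

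$$\iota(K_\sigma)=\{\bar x\in Y:\gamma(\bar x)\le0\ \text{ for all }\gamma\in\Gamma_\sigma\}.\tag{12}$$

A stage with excess damage $e$ *implements* the test $\gamma$ with accuracy $\eta$ if:

(I1) $\gamma(\bar x)\le e(x)+\eta$ for every feasible allocation $x$;

(I2) whenever $\gamma\in\Gamma_\sigma$, every point of $\iota(K_\sigma)$ is the heavy part of an equilibrium allocation;

(I3) the light part of every feasible allocation has norm at most $\eta$.

The proof of the next lemma is in Appendix D.

**Lemma 4** *For every encoding there are $L$ and $\eta>0$ with the following property. Suppose that for each $t\le L$ and each test, data for stage $t$ are given that implement the test with accuracy $\eta$. Then no policy has competitive ratio below $k/1700$ on the sequences formed from these data. This holds even if the policy is compared only with plans that use an equilibrium allocation in every stage.*

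**Theorem 2** *There is an absolute constant $c>0$ such that:*

(a) *For all $m\ge2$, $n\ge2$ and all metrics $d_1,\dots,d_m$, we have $c\,mn\le\rho^*\le mn+1$.*

(b) *For $m=2$, $n\ge3$ and uniform costs, there are $a$ and $C$ such that no policy has ratio below $cn$ on the sequences in which $a^t=a$, $C^t=C$ and only $b^t$ changes.*

*Proof* (a): The upper bound is Proposition 1. Let $k=\lfloor(m-1)\lfloor n/2\rfloor/3\rfloor$. If $k=0$, then $mn$ is bounded and $\rho^*\ge1$ suffices. Otherwise, let resources $1,\dots,m-1$ be heavy.

For each heavy resource $j$, take a perfect matching of least $d_j$-length on $2\lfloor n/2\rfloor$ of the sites. To each matched pair $\{i,i'\}$ associate the vector that transfers $1/d_j(i,i')$ units of resource $j$ from $i$ to $i'$. The norm of any linear combination of these vectors is the sum of the absolute values of its coefficients. Indeed, shipping along the matching is optimal, because an improving cycle would give a shorter perfect matching. This observation is due to Khan et al. (2020).

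Choose $3k$ of the vectors, denoted $\delta_i$ for $i\in J$, and put

$$\iota(z)=\theta\mathbf 1+\sum_{i\in J}\omega_iz_i\delta_i,$$

where $\theta$ is so large that $\iota(z)\ge0$ on $[0,1]^J$. Set each heavy budget to $n\theta$.

As the first test take $(m-1)n\theta-\mathbf 1\cdot\bar x$. On $Y$ it is nonpositive only where it is zero, and it vanishes on $\iota(K_\sigma)$. Add a large multiple of it to each affine function in an inequality description of $\iota(K_\sigma)$. This yields (12), with all tests of the form $\gamma(\bar x)=\alpha_0-\alpha\cdot\bar x$ and $\alpha\ge0$.

To implement such a test, take $B\ge\max_{\bar x\in Y}\alpha\cdot\bar x$ and $\varepsilon>0$, and set

$$b_i=nB,\qquad a_{ij}=n\alpha_{ij}\ \ (j<m),\qquad a_{im}=n/\varepsilon,\qquad C_m=\varepsilon(nB-\alpha_0).$$

If $\bar x\in Y$ and $\gamma(\bar x)\le0$, then $x_{im}=\varepsilon(B-\sum_{j<m}\alpha_{ij}x_{ij})$ is feasible and removes all damage. So the value is $0$ and (I2) holds. For any feasible $x$,

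$$e(x)\ge\frac1n\sum_i\Big(b_i-\sum_ja_{ij}x_{ij}\Big)\ge nB-\alpha\cdot\bar x-\frac{C_m}{\varepsilon}=\gamma(\bar x),$$

which gives (I1). Property (I3) holds for small $\varepsilon$. Lemma 4 completes the proof.

(b): Let $k=\lfloor n/3\rfloor$ and identify $J$ with a set of sites. All other sites have zero data. Resource 1 is heavy. Let $\omega(B_l)$ be the common weight on $B_l$. Define $\iota$ and the heavy budget by

$$x_{i1}=\omega_i(1-z_i)\ \ (i\in J),\qquad x_{i1}=0\ \ (i\notin J),\qquad C_1=\sum_{l=1}^{k+1}\omega(B_l)\,(|B_l|-1).\tag{13}$$

For any $\bar x\in Y$, write $z_i=1-x_{i1}/\omega_i$ for $i\in J$. The tests in $\Gamma_\sigma$ are

$$\gamma_S(\bar x)=\sum_{i\in S}(z_i)_+-1,\qquad S\in\{B_1,\dots,B_{k+1}\}\cup\{\{\sigma_l,s_l\}:l\le k\}.\tag{14}$$

The budget constraint implies $\sum_l\omega(B_l)\big(\sum_{i\in B_l}z_i-1\big)\ge0$. So if all block tests are nonpositive, then each block sums to $1$, $z\ge0$, and none of resource 1 lies outside $J$. This proves (12).

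Set $a_{i1}=3/\omega_i$ and $a_{i2}=3/\eta$ for $i\in J$, and $C_2=\eta$. Then (I3) holds. To implement $\gamma_S$, put $b_i=3$ on $S$ and $b_i=0$ elsewhere. If $\gamma_S(\bar x)\le0$, then $x_{i2}=\eta(z_i)_+$ on $S$ removes all damage, which gives value $0$ and (I2). For any feasible $x$ and $i\in S$ we have $(z_i)_+\le e(x)/3+x_{i2}/\eta$. Summing over $S$, which has at most three elements, gives (I1). Lemma 4 applies. □

We finally turn to a fixed game whose budgets grow. The defender now knows $a$ and $b$ from the outset and is uncertain only about the growth of three budgets.

**Theorem 3** *There is an absolute constant $c>0$ such that, for $m=5$, $n\ge6$ and uniform costs, there are $a$ and $b$ with the following property. No policy has competitive ratio below $cn$ on the sequences with*

$$a^t=a,\qquad b^t=b,\qquad C^1\le C^2\le\dots\le C^T.$$

*This holds even if the policy is compared only with plans that use an equilibrium allocation in every stage.*

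*Proof* Let $k=\lfloor n/3\rfloor-1$. Use the encoding (13)–(14), and take $L$ and $\eta$ from Lemma 4. The sites are those of $J$, three sites $o_3,o_4,o_5$, and at most two others. Entries of $a$ and $b$ that are not specified below are zero. For $i\in J$ let

$$b_i=1,\qquad a_{i1}=1/\omega_i,\qquad a_{i2}=1.$$

The budget $C_1$ is given by (13) and $C_2=1$, in all stages. Resources 3, 4 and 5 will select the set $S$ by protecting all other sites of $J$.

Consider the two lists

$$\mathcal L=(p_1,q_1,s_1,\dots,p_k,q_k,s_k),\qquad\mathcal L'=(q_1,p_1,s_1,\dots,q_k,p_k,s_k).$$

Let $\pi_3(i)$, $\pi_4(i)$ and $\pi_5(i)$ be the positions of $i$ in $\mathcal L$, in the reverse of $\mathcal L$ and in the reverse of $\mathcal L'$, respectively. For a number $\theta\ge3k$, set $a_{ij}=\theta^{\pi_j(i)}$ for $i\in J$ and $j=3,4,5$.

For $0\le\nu\le3k$, the amount $3k\,\theta^{-\nu-1}\le1$ of resource $j$ is enough to protect fully all sites with $\pi_j(i)>\nu$. The same amount reduces the damage at any other site of $J$ by at most $3k/\theta$. In this sense resource 3 can cover any suffix of $\mathcal L$, resource 4 any prefix of $\mathcal L$, and resource 5 any prefix of $\mathcal L'$.

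The blocks and the pairs $\{q_l,s_l\}$ are intervals of $\mathcal L$, so their complements in $J$ are covered by resources 3 and 4. The complement of $\{p_l,s_l\}$ is the union of a suffix of $\mathcal L$ and a prefix of $\mathcal L'$, so it is covered by resources 3 and 5. Hence for each set $S$ in (14) there are amounts $R_3(S),R_4(S),R_5(S)\in[0,1]$ such that:

(i) together they can fully protect $J\setminus S$;

(ii) $a_{ij}R_j(S)\le3k/\theta$ for $i\in S$ and $j=3,4,5$;

(iii) one of them is zero.

The sites $o_j$ serve to absorb the growth of the budgets. For $\varepsilon>0$ and $j=3,4,5$, let $b_{o_j}=\varepsilon(L+1)$ and $a_{o_jj}=\varepsilon$. To implement $\gamma_S$ in stage $t\le L$, set

$$C^t_j=t+R_j(S),\qquad j=3,4,5.$$

These budgets are nondecreasing in $t$, whatever the sequence of tests.

We claim that $V^t=\varepsilon(L+1-t)$. By (iii), some $o_j$ can receive at most $t$ units, so the value is at least this large. Conversely, suppose that $\gamma_S\in\Gamma_\sigma$ and $\bar x\in\iota(K_\sigma)$. Give $t$ units of resource $j$ to each $o_j$, protect $J\setminus S$ by (i), and put $x_{i2}=z_i$ for $i\in S$. The largest remaining damage is $\varepsilon(L+1-t)$. This proves the claim and (I2).

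Now let $x$ be feasible, with excess damage $e$. Site $o_j$ holds at least $t-e/\varepsilon$ units of resource $j$, so at most $R_j(S)+e/\varepsilon$ units lie in $J$. For $i\in S$, property (ii) gives

$$(z_i)_+\le V^t+e+x_{i2}+\frac{9k}{\theta}+\frac{3\theta^{3k}}{\varepsilon}\,e.$$

Summing over $S$, we obtain

$$\gamma_S(\bar x)\le3\varepsilon L+\frac{27k}{\theta}+\Big(3+\frac{9\theta^{3k}}{\varepsilon}\Big)e.$$

Choose $\varepsilon$ and $\theta$ so that $3\varepsilon L+27k/\theta\le\eta$.

Two changes of units complete the construction. First multiply $a$ and $b$ by $3+9\theta^{3k}/\varepsilon$. This multiplies the excess damage by the same number and gives (I1). Then multiply columns $2,\dots,5$ of $a$ by a large number and divide the corresponding budgets by it. This gives (I3) and preserves (I1), (I2) and the monotonicity of the budgets. Lemma 4 now gives the lower bound $k/1700$. □

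## 6 Concluding remarks and future research

The boundary between one resource and two, which determines whether static equilibria are monotone, also determines how much foresight is worth in the multistage game. With one resource, the monotonicity in Lemma 2 limits its worth to a factor $O(\log^2n)$ on any geography. With two, the general bound for chasing convex functions is already of the right order. In Theorem 3, the budget of the resource that is expensive to move never changes, and the loss is caused entirely by the growth of resources that are cheap to move. This supports the suggestion of Golany et al. (2012) that budget increases are better directed to resources that are costly to move.

The instances of Section 5 have long horizons and effectiveness rates of very different magnitudes. It would be useful to know the best ratio when these quantities are bounded. We also do not know whether Theorem 3 holds with two, three or four resources, or whether the order $mn$ of Theorem 2(a) can be attained with a fixed matrix $a$. Finally, although each perturbed allocation in Section 4 solves a linear program, we have not analyzed the time needed to compute the policy of Theorem 1.

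## Appendix A: Proof of Proposition 1

Sellke (2020) shows that in any normed space of dimension $d$, finite nonnegative convex functions can be chased online at a total cost (function values plus movement) of at most $d+1$ times the optimum. Apply this in $\mathbb R^{n\times m}$ to

$$\tilde e^t(y)=\min_{x\in\mathcal X(C^t)}\{e^t(x)+2\|x-y\|\}.$$

These functions are finite, nonnegative and convex, and $\tilde e^t\le e^t$ on $\mathcal X(C^t)$. So the resulting points $y^t$ have total cost at most $(mn+1)\,\mathrm{OPT}$. Let $x^t$ attain the minimum that defines $\tilde e^t(y^t)$. By the triangle inequality, the cost (2) of this plan is at most $\sum_t\big(\tilde e^t(y^t)+\|y^t-y^{t-1}\|\big)$. □

## Appendix B: Proof of Theorem 1(b)

In the $(n-1)$-server problem on $N$, all points but one hold a server, and each requested point must be covered. Bubeck et al. (2023) show that its randomized competitive ratio, with an additive constant allowed, is $\Omega(\log n)$ for every metric and $\Omega(\log^2n)$ for some. Any metric on $N$ extends to $N_0$. It therefore suffices to turn a $\rho$-competitive policy into a $\rho$-competitive randomized server algorithm.

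Let $\Delta$ be the diameter of $N_0$. Represent a request at $r$ by $C=n-1$ and $a_r=b_r=2\Delta$, with all other data zero. The value is $0$ and $e(x)=2\Delta(1-x_r)_+$. Also, $\mathrm{OPT}$ exceeds the optimal server cost by at most $n\Delta$.

Regard an allocation as a mass of $n-1$ on $N_0$, with the unused part at the depot. Bringing the missing amount $(1-x_r)_+$ to $r$ and back costs at most $e(x)$. So the policy yields, online, mass distributions $\tilde x^t$ that have at least one unit at the requested point and whose movement is at most the cost of the policy.

Maintain a second distribution $y\in[0,1]^N$ of mass $n-1$, initially the server configuration. At a request $r$, an optimal shipment from $y$ to $\tilde x^t$ delivers at least $1-y_r$ to $r$. Carry out only a part of it that delivers exactly $1-y_r$ to $r$. The distance from $y$ to $\tilde x^t$ falls by the amount paid, so the movement of $y$ is at most that of $\tilde x$ plus a constant.

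Finally, $\mathbf 1-y$ is a probability vector that vanishes at the requested point. Using optimal couplings, a randomized algorithm can keep its uncovered point distributed as $\mathbf 1-y$, at an expected cost equal to the movement of $y$. □

## Appendix C: Proof of Lemma 3

We first omit the coordinates $s_l$. Call $\{p_l,q_l\}$ *level* $l$, put $m_l(z)=z_{p_l}+z_{q_l}$ and $m_{k+1}(z)=0$, and let

$$K'_\sigma\equiv\{z\ge0:m_1(z)\ge1,\ \ m_{l+1}(z)\ge z_{\sigma_l}\ \ (l\le k)\}.$$

This set contains the projection of $K_\sigma$. A *tour* of a request sequence starts and ends at $0$, and serves each request $\sigma$ by a 0–1 point of $K'_\sigma$ with $m_l\le1$ for all $l$.

We construct, by induction on $k$, weights that are constant on each level and equal to $1$ on level 1, a random request sequence of fixed length, and numbers $A>0$ and $\varrho\ge\max\{1/2,k/272\}$ such that:

- every online rule for the sets $K'_\sigma$ has expected movement at least $A$;
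- the shortest tour has expected length at most $A/\varrho$.

For $k=1$, request $p_1$ and then $q_1$. Every rule moves at least $2$ and the tour has length $4$, so we take $A=2$ and $\varrho=1/2$.

Suppose that a construction for $k$ levels is given, with length $T$. Put a new level of weight $1$ in front of the old ones. Choose an integer $Q\ge2T/A$, multiply the old weights by $\varepsilon=1/(2QA)$, and let $G=\lceil32\varrho\rceil$. The new sequence has $G^2$ rounds. In each round, a fair coin selects one of the two new coordinates, which stays selected throughout the round. Meanwhile the old levels receive $Q$ independent copies of the old sequence.

*Online movement.* Fix a rule and a copy in any round but the first. Condition on the earlier requests and on the coin of this round. Let $\alpha$ be the value of the selected new coordinate just before the copy, and $\alpha^t$ its value at step $t$ of the copy. Let $X$ be the movement on the new level during the copy, including the move into its first step. Then $(\alpha-\alpha^t)_+\le X$.

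The old coordinates at step $t$ satisfy the old constraints, except that the first old level is only required to have mass $\alpha^t$. Add $(\alpha-\alpha^t)_+$ to the coordinate of that level which is not currently selected. If $\alpha>0$, dividing the result by $\alpha$ gives an online rule for the old problem. The additions change the movement, in the old weights, by at most $2TX$.

Let $X'$ be the movement on the old levels during the copy, in the new weights. As $2\varepsilon T\le1/2$, the conditional expectation of $X'+X/2$ is at least $\varepsilon A\alpha=\alpha/(2Q)$. This also holds when $\alpha=0$.

Let $\bar X$ and $\bar X'$ be the totals over the round, and let $\alpha_0$ be the value of the selected coordinate just before the round. Every copy has $\alpha\ge\alpha_0-\bar X$. Summing over the $Q$ copies gives

$$\mathbb E[\bar X'+\bar X/2]\ge\tfrac12\,\mathbb E[\alpha_0-\bar X].$$

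Before the round the two new coordinates sum to at least $1$, and the coin is independent of them. So $\mathbb E\,\alpha_0\ge1/2$, and hence $\mathbb E[\bar X'+\bar X]\ge1/4$. The expected movement on the whole sequence is therefore at least $A'\equiv(G^2-1)/4$.

*Tours.* Hold at $1$ a new coordinate that is selected in at most half of the rounds, and hold the other at $0$. This costs $2$. In the rounds that select the coordinate held at $1$, follow shortest tours of the $Q$ copies, at expected cost at most $Q\varepsilon A/\varrho=1/(2\varrho)$ per round. In the other rounds, keep the old coordinates at $0$.

A sum $\Sigma$ of $G^2$ independent random signs has $\mathbb E\,\Sigma^2=G^2$ and $\mathbb E\,\Sigma^4\le3G^4$. By Hölder's inequality, $\mathbb E|\Sigma|\ge G/\sqrt3\ge G/2$. So the expected number of rounds of the first kind is at most $(G^2-G/2)/2$. As $8\varrho\le G/4$, the expected length of the tour is at most

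$$2+\frac{G^2-G/2}{4\varrho}\le\frac{G^2-G/4}{4\varrho}.$$

Since $16\le G\le34\varrho$, the ratio of $A'$ to this bound is

$$\varrho\,\frac{G^2-1}{G^2-G/4}\ge\varrho\Big(1+\frac1{8G}\Big)\ge\varrho+\frac1{272}.$$

This completes the induction.

To return to $K_\sigma$, give $s_l$ the weight of level $l+1$ for $l<k$, and give $s_k$ weight $1$. An online rule for $K_\sigma$ projects to one for $K'_\sigma$ with no more movement. The points at which a tour serves requests lift to $K_\sigma$ by $z_{s_l}=1-m_{l+1}(z)$, which at most doubles the movement. Concatenating independent copies of the sequence makes $A$ arbitrarily large. □

## Appendix D: Proof of Lemma 4

By (12) and the error bound of Hoffman (1952), there is $H\ge1$ such that all tests are $H$-Lipschitz and

$$\operatorname{dist}(\bar x,\iota(K_\sigma))\le H\max_{\gamma\in\Gamma_\sigma}\gamma(\bar x)_+\qquad\text{for all }\sigma\text{ and all }\bar x\in Y.$$

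Take a random sequence $\sigma^1,\dots,\sigma^T$ from Lemma 3 with $A/k\ge\max_{\bar x\in Y}\|\bar x\|$. Replace each request $\sigma^t$ by $R=\lceil2H^2\rceil$ passes through the tests of $\Gamma_{\sigma^t}$, using one stage for each test. Let $L$ bound the total number of stages, and choose $\eta>0$ with $TH\eta\le A/6$ and $2L\eta\le A/k$.

Consider any policy, and let $c^t$ be its cost during the passes for $\sigma^t$. One of these passes costs at most $c^t/R$. Let $\bar x^t$ be the heavy part of the allocation at the end of the first such pass. By (I1) and the Lipschitz property, $\gamma(\bar x^t)\le\eta+Hc^t/R$ for every $\gamma\in\Gamma_{\sigma^t}$. So $\bar x^t$ lies within $H\eta+c^t/2$ of a point $\iota(z^t)$ with $z^t\in K_{\sigma^t}$.

The point $z^t$ can be chosen from $\sigma^1,\dots,\sigma^t$ alone, so we have defined an online rule. By the triangle inequality, its movement is at most $2\sum_tc^t+2TH\eta$. By Lemma 3, the expected cost of the policy is at least $A/2-TH\eta\ge A/3$.

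On the other hand, take a sequence $z^t\in K_{\sigma^t}$ of least movement. Use the heavy part $\iota(z^t)$ throughout the passes for $\sigma^t$, and complete it to an equilibrium allocation in each stage by (I2). This plan has no excess damage. Its first heavy move costs at most $A/k$, and by (I3) its light moves cost at most $2L\eta\le A/k$. Its expected cost is thus at most $546A/k$. The competitive ratio of the policy is therefore at least $k/1638$. □
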